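# Zero synapses and the learning of extensively many features in spectrally bounded restricted Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restricted Boltzmann machine with synapses in $\{0,\pm1\}$ is a simple model of how silent synapses take part in unsupervised learning. We analyze it rigorously at any fixed temperature, with a number of hidden neurons proportional to the input dimension $N$. The data come from a teacher machine whose weight matrix has bounded spectral norm. The student uses the same temperature and has at least as many hidden neurons. For every $\varepsilon>0$, $O(N)$ examples make the Bayesian student reproduce the teacher's receptive fields one to one, up to $\varepsilon N^2$ synapses. This order of data size is optimal. Up to the same error, surplus neurons either carry only zero synapses or receive a large mean input. At high temperature, or if the student's spectral norm is also bounded, only the first alternative remains, which determines the fraction of zero synapses. For teachers with independent random synapses of known density, we give an algorithm that reaches the same accuracy with probability $1-\varepsilon$. Its time and data size are polynomial in $N$, with an exponent depending on $\varepsilon$ and the model parameters.

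## I. Introduction

Many synapses in neural circuits are silent, and in supervised learning this follows from optimal storage [1]. To study their role in unsupervised learning, Huang [2] introduced a restricted Boltzmann machine (RBM) with ternary synapses and one hidden neuron. Message passing on real data showed that the fraction of zero synapses drops when a receptive field forms. The extension to many hidden neurons was left open.

With many hidden neurons, the student must separate superposed features and decide how many neurons to use. Replica calculations cover a fixed number of hidden neurons [3–5], as does the rigorous analysis of Ref. [6]. The case of a number growing with $N$ was raised in Ref. [3]. When this number is proportional to $N$, the data distribution is expected to be a spin glass at low temperature [7].

Known guarantees from learning theory concern other regimes. They assume sparse connectivity [8,9], or have a running time exponential in the $\ell_1$ norm of a receptive field [10], which is of order $\sqrt N$ here. They also aim at the dependence structure or the distribution of the visible neurons, because the synapses of a general RBM are not identifiable. Dense spin glasses can be learned at any temperature when all spins are observed [11].

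Here we prove three results for $O(N)$ hidden neurons, at a temperature that is fixed and known to the student.

1. If the teacher has bounded spectral norm, a linear data size lets the Bayesian rule of Ref. [2] recover all but $\varepsilon N^2$ of its synapses (Theorem 1). The receptive fields may be correlated or repeated, and the student may have too many neurons.
2. At high temperature, or with a spectral bound on the student, zero synapses remove the surplus neurons. A binary student with extensively many surplus neurons cannot fit the data (Corollary 2).
3. For random teachers, the same accuracy is reached in polynomial time for each fixed $\varepsilon$, even with more hidden than visible neurons (Theorem 4).

To our knowledge, these are the first guarantees of synaptic recovery for dense RBMs with binary neurons and an extensive hidden layer that hold at every temperature.

## II. Problem setting and conditioning method

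The teacher has synapses $\xi\in\{0,\pm1\}^{P\times N}$ and weight matrix $W=\beta\xi/\sqrt N$, with rows $w_\mu$. The visible and hidden activities $\sigma\in\{\pm1\}^N$ and $s\in\{\pm1\}^P$ have joint law proportional to $e^{s\cdot W\sigma}$. The visible marginal is

$$
p_\xi(\sigma)\propto e^{F_\xi(\sigma)},\qquad F_\xi(\sigma)=\sum_{\mu}\phi(w_\mu\cdot\sigma),\qquad \phi=\ln\cosh. \tag{1}
$$

Averages under $p_\xi$ are written $\langle\cdot\rangle$. The student has synapses $\eta\in\{0,\pm1\}^{K\times N}$ and weight matrix $V=\beta\eta/\sqrt N$, with rows $v_\nu$. It sees $M$ independent examples from $p_\xi$ and uses a uniform prior, as in Ref. [2]:

$$
\mathrm{Post}(\eta)\propto\prod_{a=1}^M p_\eta(\sigma^a). \tag{2}
$$

We fix $\beta,\kappa,L>0$ and assume

$$
1\le P,K\le\kappa N,\qquad \|W\|_{\rm op}\le L. \tag{3}
$$

Independent symmetric synapses satisfy the norm bound with probability $1-o(1)$, for some $L=L(\beta,\kappa)$.

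Hidden neurons are identifiable only up to permutation and sign. Let $|\cdot|_0$ count nonzero entries. For a set $\mathcal R$ of student neurons, define

$$
\Delta(\eta,\xi;\mathcal R)=\frac1{N^2}\min\Big[\sum_{(\mu,\nu)\text{ matched}}\min_\pm|\xi^\mu\pm\eta^\nu|_0+\sum_{\mu\text{ unmatched}}|\xi^\mu|_0+\sum_{\nu\in\mathcal R\text{ unmatched}}|\eta^\nu|_0\Big].
$$

The outer minimum runs over partial matchings between teacher and student neurons. We write $\Delta(\eta,\xi)$ when $\mathcal R$ contains all student neurons.

The norm $\|\cdot\|$ is Euclidean for vectors, matrices and tensors, and $Z$ is a standard Gaussian variable. Constants $C$ are independent of $N$ and may change between lines. On the cube, $\partial_if=\frac12(f|_{\sigma_i=1}-f|_{\sigma_i=-1})$. We use two standard tools [12]:

- The Poincaré inequality $\mathrm{Var}f\le\sum_i\mathbb E(\partial_if)^2$ holds under the uniform measure.
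- By Lindeberg's replacement, exchanging independent spins (or pairs of spins) for Gaussians with the same means and covariances changes the mean of a function of finitely many linear forms by $O(\sum|\text{coefficient}|^3)$, provided its third derivatives are bounded.

We avoid any analysis of the glassy measure (1) by conditioning twice. Given $s$, the visible neurons have a product law $\pi_s$ with means $m_i=\tanh(W^{\rm T}s)_i$. Since $\|W^{\rm T}s\|^2\le L^2\kappa N$, for every $s$ and every $T>0$,

$$
1-|m_i|\ge e^{-2T}\quad\text{for all but }L^2\kappa N/T^2\text{ sites }i. \tag{4}
$$

Next, put each site into a free set $S$ independently with probability $1-|m_i|$. Set $\tau_i=0$ on $S$ and $\tau_i=\operatorname{sign}m_i$ elsewhere. Let $\pi_{S,\tau}$ be uniform on the spins in $S$, with the other spins fixed to $\tau$. Then $\pi_s$ is the average of $\pi_{S,\tau}$.

Put $D=F_\eta-F_\xi$ and

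$$
\Lambda(\pi)=\ln\mathbb E_\pi e^D-\mathbb E_\pi D\ge0.
$$

This functional is concave in $\pi$, and $\Lambda(p_\xi)=\mathrm{KL}(p_\xi\|p_\eta)$. Our main tool is the following rigidity statement.

**Rigidity lemma.** *For all $R,\varepsilon>0$ there is $c>0$ such that the following holds for large $N$. Let $\xi,\eta$ obey (3), let $s$ be arbitrary, and let $\mathcal R=\{\nu:|v_\nu\cdot m|\le R\}$. If $\Delta(\eta,\xi;\mathcal R)>\varepsilon$, then $\Lambda(\pi_s)\ge cN$.*

*Proof.* Otherwise there is a sequence of instances with $N\to\infty$, $\Delta>\varepsilon$ and $\Lambda(\pi_s)=o(N)$.

List the hidden neurons of both machines under one index $\nu$, with weight vectors $v_\nu$. Put $\omega_\nu=1$ for student neurons and $\omega_\nu=-1$ for teacher neurons. Then $D=\sum_\nu\omega_\nu\phi(v_\nu\cdot\sigma)$ has at most $2\kappa N$ terms. Call a neuron *counted* if it belongs to the teacher or to $\mathcal R$.

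*Step 1: choice of a subcube.* Draw $(S,\tau)$, and split $S=A\sqcup B$ by fair coins. Superscripts denote restriction to a set of sites. Define

$$
b_\nu=v_\nu\cdot\tau,\qquad (v,v')_*=\tfrac12\sum_i(1-|m_i|)v_iv'_i,
$$

and let $\|\cdot\|_*$ be the associated norm. Each $b_\nu$ has mean $v_\nu\cdot m$ and variance at most $\beta^2$. Also $\|W\tau\|^2\le L^2N$. By concavity of $\Lambda$ and the inequalities of Markov and Hoeffding, we can fix an outcome such that:

- (i) $\Lambda(\pi_{S,\tau})=o(N)$;
- (ii) $\sum_{\nu\text{ counted}}b_\nu^2\le CN$;
- (iii) for all $\nu,\nu'$, both $v_\nu^A\cdot v_{\nu'}^A$ and $v_\nu^B\cdot v_{\nu'}^B$ are within $N^{-1/3}$ of $(v_\nu,v_{\nu'})_*$.

Steps 2 and 3 use only (i). They therefore hold uniformly over all splits of $S$.

*Step 2: the difference of local fields is small.* Let $x$ be uniform on $\{\pm1\}^A$, and put

$$
f_\nu(y)=\mathbb E\tanh(b_\nu+y+\|v_\nu^B\|Z),\qquad g(x)=\sum_\nu\omega_\nu f_\nu(v_\nu^A\cdot x)\,v_\nu^B.
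$$

Given $x$, make the spins in $B$ independent with means $u=u(x)\in[-1,1]^B$. This change of measure has relative entropy at most $\mathbb E\|u\|^2$.

Let $\Phi(y,t)=\mathbb E\phi(y+\sqrt tZ)$. By Lindeberg's replacement, the new conditional mean of $\phi(v_\nu\cdot\sigma)$ is

$$
\Phi\Big(b_\nu+v_\nu^A\cdot x+v_\nu^B\cdot u,\ \sum_{i\in B}v_{\nu i}^2(1-u_i^2)\Big)+O(N^{-1/2}).
$$

Since $|\partial_t\Phi|\le\frac12$, the changes in the second argument contribute at most $\kappa\beta^2\|u\|^2$ in total. In the first argument, use convexity for the student terms. For the teacher terms, use $\partial_y^2\Phi\le1$ and $\|W\|_{\rm op}\le L$. The Gibbs variational principle then gives

$$
\Lambda(\pi_{S,\tau})\ge\mathbb E\big[g\cdot u-C\|u\|^2\big]-O(\sqrt N).
$$

Taking $u_i=t\operatorname{sign}g_i$ with $t$ arbitrarily small yields

$$
\mathbb E\sum_i|g_i|=o(N). \tag{5}
$$

*Step 3: unbounded test fields.* Fix $C_0$. Let $u:\{\pm1\}^A\to\mathbb R^B$ have mean zero, and suppose that $J=(\partial_ju_i)$ satisfies $\|J(x)\|_{\rm op}\le C_0$ for all $x$. We claim that, uniformly in such $u$,

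$$
\mathbb E[g\cdot u]=o(N). \tag{6}
$$

Put $\chi(y)=y-t\tanh(y/t)$, so that $|\chi'(y)|\le|y|/t$ and $|\chi''|\le1/t$. With $\chi$ acting entrywise,

$$
|\mathbb E[g\cdot u]|\le2t\,\mathbb E\sum_i|g_i|+\sum_\nu\mathrm{Var}\big(v_\nu^B\cdot\chi(u)\big)^{1/2},
$$

because $\mathbb Eu=0$ and $|f_\nu|\le1$.

Taylor's formula gives $|\partial_j\chi(u_i)-\chi'(u_i)J_{ij}|\le J_{ij}^2/t$. Using the Poincaré inequality and $|v_{\nu i}|\le\beta/\sqrt N$, we obtain

$$
\mathrm{Var}\big(v_\nu^B\cdot\chi(u)\big)\le\frac{2\beta^2C_0^2}{Nt^2}\,\mathbb E\|u\|^2+\frac{2\beta^2C_0^4}{t^2}\le\frac{4\beta^2C_0^4}{t^2}.
$$

The last step uses $\mathbb E\|u\|^2\le C_0^2N$, again by Poincaré. Thus $|\mathbb E[g\cdot u]|\le t\,o(N)+CN/t$ for every $t$, which proves (6).

*Step 4: the student inherits a spectral bound.* Let $\Pi$ be an orthogonal projection on $\mathbb R^S$. Apply (6) to $u=\Pi_{BA}x$, where $\Pi_{BA}$ is the corresponding block. We have

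$$
\mathbb E[x_jf_\nu(v_\nu^A\cdot x)]=v_{\nu j}\big(a_\nu+O(N^{-1/2})\big),\qquad a_\nu=\mathbb E\operatorname{sech}^2(b_\nu+\|v_\nu^S\|Z).
$$

The numbers $a_\nu$ do not depend on the split. Averaging over all splits gives

$$
\sum_\nu\omega_\nu a_\nu\Big(\|\Pi v_\nu^S\|^2-\sum_i\Pi_{ii}v_{\nu i}^2\Big)=o(N).
$$

The teacher terms and the diagonal terms are $O(\operatorname{rank}\Pi)$ in total. Hence, uniformly in $\Pi$,

$$
\sum_\nu a_\nu\|\Pi v_\nu^S\|^2\le C_1\operatorname{rank}\Pi+o(N). \tag{7}
$$

Fix $T$, and let $I=\{\nu:|b_\nu|\le T\}$. On $I$ we have $a_\nu\ge a(T)>0$. Take $\Pi$ to be the spectral projection of $\sum_{\nu\in I}v_\nu^S(v_\nu^S)^{\rm T}$ onto eigenvalues above $2C_1/a(T)$. The rank term is then at most half the left side of (7), so the left side is $o(N)$.

Put $z_\mu=(1-\Pi)v_\mu^S$ for $\mu\in I$, and let $\mathbf z$ be the matrix with these rows. We have shown that

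$$
\|\mathbf z\|_{\rm op}\le C(T),\qquad\sum_{\mu\in I}\|z_\mu-v_\mu^S\|^2=o(N). \tag{8}
$$

*Step 5: reduction to one variable.* Return to the split of Step 1. Define the pseudometric

$$
d(\mu,\nu)=\min_\pm\big(\|v_\mu\pm v_\nu\|_*+|b_\mu\pm b_\nu|\big).
$$

Fix $\delta>0$. Call $\mu$ *balanced* if there is $\zeta\in(0,\delta]$ such that no neuron has distance in $(\zeta,3\zeta]$ from $\mu$, and $\sum_{d(\mu,\nu)\le\zeta}\omega_\nu=0$.

We claim that only $o(N)$ neurons $\mu\in I$ with $\|v_\mu\|_*\ge\delta$ are unbalanced. Suppose instead that at least $c'N$ are, along a subsequence.

For $\psi(y)=\cos ky$ or $\sin ky$, consider

$$
u=\sum_{\mu\in I}\pm z_\mu^B\big[\psi(z_\mu^A\cdot x)-\mathbb E\psi(z_\mu^A\cdot x)\big].
$$

Here $\partial_j\psi(z_\mu^A\cdot x)=z_{\mu j}\psi'(z_\mu^A\cdot x)+O(z_{\mu j}^2)$. The matrix $(z_{\mu j}^2)$ has bounded row and column sums, so the Jacobian of $u$ has bounded operator norm. Applying (6) with suitable signs gives, for each fixed $k$,

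$$
\sum_{\mu\in I}|\Gamma_\mu(k)|=o(N),\qquad\Gamma_\mu(k)=\mathrm{Cov}\big(z_\mu^B\cdot g,\ e^{ikz_\mu^A\cdot x}\big).
$$

By (8), we also have $\sum_{\mu\in I}\sum_\nu[(z_\mu^A\cdot v_\nu^A)^2+(z_\mu^B\cdot v_\nu^B)^2]\le CN$.

Markov's inequality and a diagonal argument now select, for each $N$, one of the unbalanced neurons $\mu$ with the following properties. Writing $r_\nu=z_\mu^A\cdot v_\nu^A$ and $r'_\nu=z_\mu^B\cdot v_\nu^B$,

$$
\|z_\mu-v_\mu^S\|\to0,\qquad\sum_\nu(r_\nu^2+r_\nu'^2)\le C,\qquad\Gamma_\mu(k)\to0\ \text{ for all rational }k. \tag{9}
$$

In particular $\max_j|z_{\mu j}|\to0$. By (iii), both $r_\nu$ and $r'_\nu$ equal $(v_\mu,v_\nu)_*+o(1)$, uniformly in $\nu$.

We next replace $x$ by a Gaussian vector in $\Gamma_\mu(k)$. Abbreviate $v=v_\nu^A$, $z=z_\mu^A$, $f=f_\nu$ and $\psi(y)=e^{iky}$. Let $x^t$ be a copy of $x$ with correlation $t$ in each coordinate. Fourier expansion on the cube gives

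$$
\mathrm{Cov}\big(f(v\cdot x),\psi(z\cdot x)\big)=\int_0^1\sum_j\mathbb E\big[\partial_jf(v\cdot x)\,\partial_j\psi(z\cdot x^t)\big]\,dt.
$$

With $U$ uniform on $[-1,1]$, we have $\partial_jf(v\cdot x)=v_j\mathbb E_Uf'(v\cdot x-v_jx_j+v_jU)$, and likewise for $\psi$. The variables $U$, $x_j$ and $x_j^t$ are centered and independent of the other coordinates. The $j$th term is therefore

$$
v_jz_j\big\{\mathbb E[f'(v\cdot x)\psi'(z\cdot x^t)]+O(v_j^2+z_j^2)\big\}.
$$

The errors sum to $o(N^{-1/2})$. Lindeberg's replacement changes the remaining expectation by $o(1)$. For Gaussian $x$, the same covariance formula holds exactly with ordinary derivatives. The binary and Gaussian covariances thus differ by $o(|r_\nu|+N^{-1/2})$, uniformly in $\nu$.

Multiply by $\omega_\nu r'_\nu$ and sum over $\nu$. By (9), the total error is $o(1)$. Conditioning on the Gaussian variable $Y=z\cdot x$, whose variance is $q=\|z\|^2\ge\delta^2-o(1)$, we find

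$$
\Gamma_\mu(k)=\mathrm{Cov}\big(h_N(Y),e^{ikY}\big)+o(1),
$$

$$
h_N(y)=\sum_\nu\omega_\nu r'_\nu\,\mathbb E\tanh\Big(b_\nu+c_\nu y+\sqrt{t_\nu+\|v_\nu^B\|^2}\,Z\Big),
$$

where $c_\nu=r_\nu/q$ and $t_\nu=\|v_\nu^A\|^2-qc_\nu^2\ge0$.

The functions $h_N$ are uniformly Lipschitz by (9). Pass to a subsequence on which $q$, $b_\mu$ and $h_N-h_N(0)$ converge, the last locally uniformly. Its limit is uncorrelated with every $e^{ikY}$, and so is constant.

*Step 6: the poles identify the neurons.* Relabel the neurons $l=1,2,\dots$ by decreasing $|c_l|$, so that $|c_l|\le C/\sqrt l$. Pass to a further subsequence on which $\omega_l,c_l,t_l,b_l$ converge for each $l$, allowing $b_l\to\pm\infty$. We keep the same symbols for the limits. By (iii), $r'_l\to qc_l$ and $\|v_l^B\|^2\to t_l+qc_l^2$.

The terms with $l>l_0$ contribute at most $C/\sqrt{l_0}$ to $h_N''$. Hence $h_N''(y)$ converges boundedly to $q\,\mathbb E\Theta(y+\sqrt qZ)$, where

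$$
\Theta(y)=\sum_{l:\,|b_l|<\infty}\omega_lc_l^3\,\mathbb E\tanh''\big(b_l+c_ly+\sqrt{2t_l}\,Z\big).
$$

This limit vanishes by Step 5. Gaussian convolution is injective on bounded continuous functions, so $\Theta=0$ on $\mathbb R$.

We continue $\Theta$ to the complex plane, following the use of poles to identify finite tanh networks [13,14]. Terms with $t_l>0$ are Gaussian convolutions and are entire. Terms with $t_l=0$ are meromorphic. On any horizontal strip, all but finitely many terms have $|c_l\operatorname{Im}y|\le\pi/4$. Those terms are holomorphic there and bounded by $C|c_l|^3$, which is summable. Thus the series defines a meromorphic function, and it is identically zero.

For real $a$ and $\lambda>0$, let $n(a,\lambda)$ be the sum of $\omega_l$ over the terms with $t_l=0$, $|c_l|=\lambda$ and $-b_l/c_l=a$. Each such term has principal part $2\omega_l(y-y_0)^{-3}$ at the points $y_0=a+i\pi(2j+1)/(2\lambda)$, $j\in\mathbb Z$. Cancellation at $a+i\pi/(2\lambda)$ gives

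$$
\sum_{j\ge0}n\big(a,(2j+1)\lambda\big)=0.
$$

If some $n(a,\lambda)$ were nonzero, there would be a largest such $\lambda$, since $c_l\to0$. It would violate this identity. Hence all these numbers vanish, and in particular $n(-b_\mu,1)=0$.

By (iii),

$$
d(\mu,l)\to\min_\pm\Big(\sqrt{q(1\pm c_l)^2+t_l}+|b_\mu\pm b_l|\Big).
$$

This limit is zero exactly for the terms counted by $n(-b_\mu,1)$. Beyond some fixed rank we have $|c_l|\le\frac12$, so those neurons are uniformly at distance at least $\delta/3$ from $\mu$. A small enough $\zeta$ therefore makes $\mu$ balanced for large $N$. This contradiction proves the claim of Step 5.

*Step 7: matching.* Give each balanced neuron its ball of radius $\zeta$. If two such balls intersect, the empty annulus of the one with the larger radius forces it to contain the other. The maximal balls are therefore disjoint. Each contains equally many teacher and student neurons, and we match them inside it.

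Every matched pair has $\min_\pm\|v_\mu\pm v_\nu\|_*\le2\delta$. By (ii) and the claim, all but $CN/T^2+o(N)$ unmatched counted neurons have $\|v_\nu\|_*<\delta$.

By (4), a vector $z$ with entries in $(\beta/\sqrt N)\mathbb Z$ satisfies

$$
|z|_0\le L^2\kappa N/T^2+2e^{2T}N\|z\|_*^2/\beta^2.
$$

Hence $\Delta\le C/T^2+Ce^{2T}\delta^2+o(1)$, with $C$ independent of $T$ and $\delta$. Choosing $T$ large and then $\delta$ small contradicts $\Delta>\varepsilon$. ∎

## III. Results

### Receptive fields form at a linear data size

We first study the posterior (2). Call a student neuron *$R$-responsive* if $\langle|v_\nu\cdot\sigma|\rangle\le R$, and let $\mathcal R_R(\eta)$ be the set of such neurons.

**Theorem 1.** *Fix $\beta,\kappa,L,R,\varepsilon>0$. There are $c,\alpha_0>0$ such that the following holds for large $N$ under assumption (3). Call $\eta$ wrong if $\Delta(\eta,\xi;\mathcal R_R(\eta))>\varepsilon$.*

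*(a) Every wrong $\eta$ has $\mathrm{KL}(p_\xi\|p_\eta)\ge cN$.*

*(b) If $K\ge P$ and $M\ge\alpha_0N$, then with probability at least $1-3e^{-N}$ the wrong students have total posterior mass at most $e^{-cMN}$.*

Every teacher neuron is counted in $\Delta$. Responsiveness affects only what the theorem says about surplus student neurons.

*Proof.* Put $R'=8\kappa R/\varepsilon$. Let $n_\eta(s)$ be the number of $R$-responsive neurons with $|v_\nu\cdot m|>R'$. Since $\mathbb E|v_\nu\cdot m|\le\langle|v_\nu\cdot\sigma|\rangle$, we have $\mathbb En_\eta(s)\le\varepsilon N/8$.

Removing one neuron from $\mathcal R$ lowers $\Delta$ by at most $1/N$. The rigidity lemma with parameters $R'$ and $\varepsilon/2$ therefore gives $c_1>0$ such that

$$
\eta\text{ wrong and }n_\eta(s)\le\varepsilon N/2\quad\Longrightarrow\quad\Lambda(\pi_s)\ge c_1N. \tag{10}
$$

The condition on $s$ has probability at least $3/4$. Part (a) follows from $\Lambda(p_\xi)\ge\mathbb E\Lambda(\pi_s)$.

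For (b), let $s^a$ be the unobserved hidden state of example $a$, and let $\mathbb E_a$ denote the mean under $\pi_{s^a}$. The log-likelihood ratio splits exactly as

$$
\sum_a\ln\frac{p_\eta(\sigma^a)}{p_\xi(\sigma^a)}=\sum_a\big[D(\sigma^a)-\mathbb E_aD\big]+\sum_a\ln\frac{\mathbb E_ae^D}{\langle e^D\rangle}-\sum_a\Lambda(\pi_{s^a}). \tag{11}
$$

We bound the three sums for all $\eta$ at once. Each bound fails with probability at most $e^{-N}$.

For the first sum, condition on all $s^a$ and fix one of the $3^N$ possible rows $v$. By McDiarmid's inequality, $\sum_a\phi(v\cdot\sigma^a)$ deviates from its conditional mean by more than $3\beta\sqrt{MN}$ with probability at most $2e^{-9N/2}$. A union bound over rows bounds the first sum by $6\kappa\beta N\sqrt{MN}$.

The exponential of the second sum has mean one. By Markov's inequality and a union bound over the $3^{KN}$ students, this sum is at most $3KN$.

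For the third sum, apply Hoeffding's inequality and a union bound over rows. For every $v$, the fraction of examples with $|v\cdot m(s^a)|>R'$ exceeds its mean by at most $2\sqrt{N/M}$. For large $\alpha_0$, the average of $n_\eta(s^a)$ is then at most $\varepsilon N/4$. If $\eta$ is wrong, (10) thus applies to at least half of the examples.

For every wrong $\eta$, the ratio (11) is therefore at most

$$
6\kappa\beta N\sqrt{MN}+3\kappa N^2-c_1MN/2.
$$

The teacher padded with zero rows is a student for which (11) equals zero. Summing over at most $3^{KN}$ wrong students proves (b) when $\alpha_0$ is large. ∎

### Zero synapses remove surplus neurons

Next we compute the order parameter of Ref. [2],

$$
\rho=\frac1{KN}\sum_{\nu,i}\mathrm{Post}(\eta_i^\nu=0).
$$

Let $\rho_*$ be the teacher's fraction of zero synapses.

**Corollary 2.** *Assume (3). Suppose either that $L<1/2$, or that the students and the uniform prior are restricted to $\|V\|_{\rm op}\le L$. Then Theorem 1 holds with "wrong" meaning $\Delta(\eta,\xi)>\varepsilon$. On the event of part (b),*

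$$
\Big|\rho-1+(1-\rho_*)\frac PK\Big|\le\frac{\varepsilon N}K+e^{-cMN}. \tag{12}
$$

*Moreover, every admissible student without zero synapses and with $K>(1-\rho_*)P+\varepsilon N$ has $\mathrm{KL}(p_\xi\|p_\eta)\ge cN$.*

*Proof.* For the first case we use Theorem 1 of Ref. [15]. It states that an Ising measure proportional to $e^{x\cdot Jx/2}$, with $0\preceq J\prec I$, satisfies

$$
(1-\|J\|_{\rm op})\mathrm{Var}f\le\sum_i\mathbb E\,\mathrm{Var}(f\mid x_{-i}).
$$

After adding $L$ to the diagonal, the joint law of $(\sigma,s)$ has $0\preceq J\preceq2LI$. Since $\langle\sigma\rangle=0$, every neuron is $R$-responsive with $R=\beta/\sqrt{1-2L}$.

In the second case, $\sum_\nu\langle|v_\nu\cdot\sigma|\rangle^2\le L^2N$. At most $L^2N/R^2$ neurons therefore fail to be responsive. Apply Theorem 1 with accuracy $\varepsilon/2$ and $R^2=2L^2/\varepsilon$. Its proof covers the restricted prior, which still contains the padded teacher.

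Finally, $\Delta(\eta,\xi)\le\varepsilon$ implies $\big||\eta|_0-|\xi|_0\big|\le\varepsilon N^2$. This gives both remaining claims. ∎

For $K$ proportional to $N$, Eq. (12) shows that learning moves $\rho$ toward $1-(1-\rho_*)P/K$. This lies below the uniform value $1/3$ exactly when $(1-\rho_*)P>2K/3$. A student that needs most of its synapses loses zero synapses, as observed in Ref. [2]. A student with enough spare neurons gains them.

The linear data size cannot be improved in order.

**Proposition 3.** *Fix $0<\kappa'\le\kappa$. Let $\kappa'N\le P\le\kappa N$, and let $\xi$ be uniform on $\{0,\pm1\}^{P\times N}$. There is $\varepsilon>0$ such that, if $M\le P$, every estimator with at most $\kappa N$ rows has $\Pr[\Delta(\eta,\xi;\emptyset)\le\varepsilon]\to0$.*

*Proof.* A teacher within $\varepsilon$ of a given $\eta$ is specified by a signed matching and at most $\varepsilon N^2$ altered entries. For small $\varepsilon$ and large $N$, there are at most $(5/4)^{PN}$ such teachers. There are $2^{MN}$ data sets. The success probability is therefore at most $3^{-PN}2^{MN}(5/4)^{PN}\le(5/6)^{PN}$. ∎

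### Learning in polynomial time

Finally, we show that random receptive fields can be found without evaluating a partition function.

**Theorem 4.** *Fix $\beta,\kappa,\varepsilon>0$ and $\rho_*\in[0,1)$. Let $P\le\kappa N$. Let the teacher's synapses be independent, equal to $0$ with probability $\rho_*$ and to each of $\pm1$ with probability $(1-\rho_*)/2$. There is a randomized algorithm, depending only on $\beta,\kappa,\rho_*,\varepsilon$, that uses $N^{O(1)}$ examples and time and returns a ternary matrix $\eta$. For large $N$, it achieves $\Delta(\eta,\xi)\le\varepsilon$ with probability at least $1-\varepsilon$ over the teacher, the data and its own randomness. The exponent depends on the four fixed parameters.*

The algorithm fits a polynomial energy and decomposes its third derivative at one fresh example. It builds on polynomial regression of conditional probabilities [10], on derivative tensors for finding hidden units [16], and on random contraction of a spectrally clipped tensor [17,18].

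*Proof.* Put $\gamma^2=\beta^2(1-\rho_*)$ and $F=F_\xi$. With probability $1-o(1)$,

$$
\|W\|_{\rm op}\le L,\qquad|w_\mu\cdot w_\nu-\gamma^2\delta_{\mu\nu}|\le N^{-1/3}\ \text{ for all }\mu,\nu. \tag{13}
$$

All error estimates below are restricted to this event.

*Step 1: hidden inputs have light tails.* Write $G_\mu=w_\mu\cdot\sigma$. We use a cavity argument like that of Ref. [11]. Let $\langle\cdot\rangle_{-\mu}$ be the average with neuron $\mu$ removed. For $f\ge0$,

$$
\langle f(G_\mu)\rangle=\frac{\langle f(G_\mu)\cosh G_\mu\rangle_{-\mu}}{\langle\cosh G_\mu\rangle_{-\mu}}\le\langle f(G_\mu)\cosh G_\mu\rangle_{-\mu}.
$$

The row $w_\mu$ is independent of the cavity measure. For fixed $\sigma$, the law of $G_\mu$ does not depend on $\sigma$, is uniformly sub-Gaussian, and tends to that of $\gamma Z$. If $f$ is almost everywhere continuous and has polynomial growth, it follows that

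$$
\mathbb E\langle f(G_\mu)\rangle\le\mathbb E[f(\gamma Z)\cosh\gamma Z]+o(1). \tag{14}
$$

*Step 2: derivatives of the energy.* For smooth $f$, put $H_f=\sum_\mu f(G_\mu)$ and

$$
f^*(y)=\max_{1\le j\le6}\ \sup_{|t|\le1}|f^{(j)}(y+t)|,\qquad\Omega_f=\frac1N\sum_\mu f^*(G_\mu)^2.
$$

Let $\nabla^r$ denote the tensor of $r$th discrete derivatives. Its entries with a repeated index are zero. We claim that

$$
\begin{aligned}
&\|\nabla H_f\|^2\le C\sum_\mu\big[f'(G_\mu)^2+f''(G_\mu)^2\big]+C\Omega_f,\\
&\Big\|\nabla^rH_f-\sum_\mu f^{(r)}(G_\mu)w_\mu^{\otimes r}\Big\|^2\le C\Omega_f\qquad(r=3,4).
\end{aligned} \tag{15}
$$

For distinct indices, Taylor's formula gives

$$
\partial_{i_1}\cdots\partial_{i_r}f(w\cdot\sigma)=w_{i_1}\cdots w_{i_r}\Big[f^{(r)}(G)-f^{(r+1)}(G)\sum_kw_{i_k}\sigma_{i_k}+O\big(f^*(G)/N\big)\Big].
$$

Summed over neurons, the remainder is $O(N^{-r/2}\Omega_f^{1/2})$ in each entry. For the other terms we use

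$$
\Big\|\sum_\mu w_\mu\otimes A_\mu\Big\|^2\le L^2\sum_\mu\|A_\mu\|^2, \tag{16}
$$

which holds for arbitrary tensors $A_\mu$.

When $r\ge3$, both the middle term and the entries with a repeated index contain a factor $w_\mu$ and a factor $(w_{\mu i}^2)_i$, up to signs. The latter has squared norm at most $\beta^4/N$, so (16) bounds these contributions by $C\Omega_f$. When $r=1$, the leading term is covered by (16), and each entry of the middle term is at most $\beta^2N^{-1}\sum_\mu|f''(G_\mu)|$. This proves (15).

Now take $f=\phi$, and put

$$
Q=Q_\sigma=\sum_\mu\phi'''(G_\mu)\,w_\mu^{\otimes3}.
$$

Write $Q(x)$ for the matrix obtained by contracting one index with $x$. By (15) and (16), there is $C_0$ such that, for every $\sigma$ and $x$,

$$
\|\nabla F\|,\ \|\nabla^4F\|\le C_0\sqrt N,\qquad\|\nabla^3F-Q\|\le C_0,\qquad\|Q(x)\|\le C_0\|x\|.
$$

Let $\mathcal K_1$ and $\mathcal K_4$ be the balls of radius $C_0\sqrt N$ among tensors of order one and four. Let $\mathcal K_3$ be the convex set of symmetric third-order tensors that obey the last bound.

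*Step 3: a convex fit.* Fix $\delta\in(0,1)$, and choose a polynomial $\tilde\phi$ with

$$
\sum_{j=1}^4\mathbb E\big[(\tilde\phi-\phi)^{(j)}(\gamma Z)^2\cosh\gamma Z\big]\le\delta.
$$

A partial Hermite expansion of $\phi$ for the variance $2\gamma^2$ has this property, since the expansion converges in mean square together with its derivatives. Its degree $d$ does not depend on $N$. By (14)–(16),

$$
\mathbb E\big\langle\|\nabla^r(H_{\tilde\phi}-F)\|^2\big\rangle\le C\delta N\qquad(r=1,3,4)
$$

for large $N$, with $C$ independent of $\delta$.

Consider the multilinear polynomials $H$ of degree at most $d$ whose coefficient vector has norm at most $N^{d+2}$. They include $H_{\tilde\phi}$. We minimize the mean of the penalized pseudolikelihood loss

$$
\ell(H,\sigma)=\sum_i\big[\phi(\partial_iH)-\sigma_i\partial_iH\big]+\sum_{r=1,3,4}\operatorname{dist}\big(\nabla^rH(\sigma),\mathcal K_r\big)^2.
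$$

The conditional mean of $\sigma_i$ given the other spins is $\tanh\partial_iF$. Up to a constant, $\langle\ell\rangle$ therefore equals

$$
\mathcal E(H)=\Big\langle\sum_i\mathcal B(\partial_iH,\partial_iF)+\sum_{r=1,3,4}\operatorname{dist}(\nabla^rH,\mathcal K_r)^2\Big\rangle,
$$

where $\mathcal B(a,b)=\phi(a)-\phi(b)-\phi'(b)(a-b)$ lies between $0$ and $(a-b)^2/2$.

The loss is convex, and its gradient is bounded by $N^{O(d)}$. After $M$ steps, averaged projected stochastic gradient descent has expected excess loss $O(\text{radius}\times\text{gradient bound}/\sqrt M)$ [19]. With $N^{O(d)}$ examples it thus returns $H$ with

$$
\mathbb E\,\mathcal E(H)\le C\delta N. \tag{17}
$$

*Step 4: the fit determines the tensor.* Draw a fresh example $\sigma$, and let $\hat Q$ be the projection of $\nabla^3H(\sigma)$ onto $\mathcal K_3$. Put $E=H-F$ and $Y=\hat Q-Q_\sigma$. Write $o_\delta(1)$ for a quantity that tends to zero with $\delta$, uniformly for sufficiently large $N$. We show that

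$$
\mathbb E\|Y\|^2\le o_\delta(1)N. \tag{18}
$$

The penalties in (17) give

$$
\mathbb E\|\nabla E\|^2+\mathbb E\|\nabla^4E\|^2\le CN,\qquad\mathbb E\|Y-\nabla^3E\|^2\le C\delta N.
$$

If $|a|,|b|\le t$, then $\mathcal B(a,b)\ge(a-b)^2/(2\cosh^2t)$. Otherwise $|a-b|\le2(a^2+b^2)/t$. Optimizing over $t$ gives $\mathbb E\sum_i|\partial_iE|\le o_\delta(1)N$.

On a uniform cube, let $\|\cdot\|_p$ denote $L^p$ norms. Hypercontractivity [12] bounds the $L^2$ norm of the part of a function $e$ of degree at most $k$ by $3^{k/2}\|e\|_{4/3}$. By Hölder's inequality, $\|e\|_{4/3}\le(\|e\|_1\|e\|_2)^{1/2}$. Splitting the Fourier expansion at degree $k\ge2$ gives

$$
\|\nabla^2e\|_2\le k\,3^{k/2}\big(\|e\|_1\|e\|_2\big)^{1/2}+(k-1)^{-1/2}\|\nabla^3e\|_2.
$$

Generate $\sigma$ through $(s,S,\tau)$ as in Sec. II. Apply this inequality to $e=\partial_iE$ under $\pi_{S,\tau}$, sum over $i$, and average. The Cauchy–Schwarz inequality, with $k$ large and then $\delta$ small, yields

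$$
\mathbb E\sum_i\Big(\sum_{j,l\in S}Y_{ijl}^2\Big)^{1/2}\le o_\delta(1)N.
$$

Every slice of $Y$ has norm at most $2C_0$, so the same bound holds without the square root.

Given $(s,\sigma)$, the sites lie in $S$ independently, with probabilities at least $(1-|m_j|)/2$. Use (4) on the ordinary sites and the slice bound on the exceptional ones. This gives

$$
\mathbb E\|Y\|^2\le4e^{4T}o_\delta(1)N+CN/T^2
$$

for every $T$, which proves (18).

*Step 5: candidate receptive fields.* Write $Q=\sum_\mu a_\mu u_\mu^{\otimes3}$ with $u_\mu=w_\mu/\|w_\mu\|$. By (13), $\sum_\mu u_\mu u_\mu^{\rm T}\preceq L_1^2I$ with $L_1=2L/\gamma$. It also follows that, uniformly in $\mu$,

$$
\|Q(u_\mu)-a_\mu u_\mu u_\mu^{\rm T}\|_{\rm op}=o(1). \tag{19}
$$

Since $\phi'''$ vanishes only at zero, (14) gives $a_0>0$ such that, with probability at least $1-\varepsilon/4$, at most $\varepsilon N/10$ indices have $|a_\mu|<a_0$. Constants may now depend on $a_0$.

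We shall choose $\theta$ small, and then $\delta'$ small. By (18), we can then choose $\delta$ so that $\|Y\|^2\le\delta'N$, except with probability $\varepsilon/4$.

Let $\Pi$ project onto the right singular vectors of the map $x\mapsto Y(x)$ with singular value above $\theta$. Then

$$
\operatorname{rank}\Pi\le\delta'N/\theta^2,\qquad\|Y(x)\|\le\theta+2C_0\|\Pi x\|\ \text{ for unit }x.
$$

Call $\mu$ *good* if $|a_\mu|\ge a_0$ and $\|\Pi u_\mu\|\le\theta$. The number of other indices is

$$
n_1\le\varepsilon N/10+L_1^2\delta'N/\theta^4.
$$

Distances between unit vectors are taken up to sign from now on.

Draw a standard Gaussian vector $g$, and compute a unit eigenvector $x$ of $\hat Q(g)$ whose eigenvalue has largest modulus. For symmetric matrices $A_i$, the matrix Gaussian inequality [20] states that

$$
\mathbb E\Big\|\sum_ig_iA_i\Big\|_{\rm op}\le\sqrt{2\ln(2N)}\,\Big\|\sum_iA_i^2\Big\|_{\rm op}^{1/2}.
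$$

For the slices of $\hat Q\in\mathcal K_3$, the last factor is at most $C_0$.

Fix a good $\mu$, and write $g=tu_\mu+g'$ with $g'\perp u_\mu$. By Jensen's inequality, $\mathbb E\|\hat Q(g')\|_{\rm op}\le C\sqrt{\ln N}$. Since $t$ and $g'$ are independent, $\|\hat Q(g')\|_{\rm op}\le\theta t$ holds with probability at least $N^{-C/\theta^2}$. On this event,

$$
\|\hat Q(g)/t-a_\mu u_\mu u_\mu^{\rm T}\|_{\rm op}\le C\theta.
$$

Hence, for a constant $C_1$, the vector $x$ is within $C_1\theta$ of $u_\mu$. With $\lambda=x\cdot\hat Q(x)x$, it also passes the test

$$
|\lambda|\ge a_0/2,\qquad\|\hat Q(x)-\lambda xx^{\rm T}\|_{\rm op}\le C_1\theta. \tag{20}
$$

Repeat this $N^{1+C/\theta^2}$ times, and keep the candidates $x_j$ that pass (20). With probability $1-o(1)$, every good $u_\mu$ is within $C_1\theta$ of a candidate.

Conversely, call a candidate *regular* if $\|\Pi x\|\le4C_1\theta$. Then $\|Q(x)-\lambda xx^{\rm T}\|_{\rm op}\le C\theta$, and so

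$$
a_0/4\le|x\cdot Q(x)x|\le C\max_\mu|u_\mu\cdot x|.
$$

For the maximizing $\mu$, use $Q(x)u_\mu=Q(u_\mu)x$ and (19). They give $|u_\mu\cdot x|\,\|\lambda x-a_\mu u_\mu\|\le C\theta$. Every regular candidate is therefore within $\zeta=C_2\theta$ of some $u_\mu$, for a constant $C_2\ge C_1$.

*Step 6: removal of spurious candidates.* The algorithm does not know $\Pi$. It instead maximizes $\sum_j\operatorname{tr}X_j$ over matrices $X_j\succeq0$, subject to

$$
x_j\cdot X_jx_j\ge(1-C_1^2\theta^2)\operatorname{tr}X_j,\qquad\sum_jX_j\preceq L_1^2I,\qquad y_k\le1\ \text{ for all }k.
$$

Here $y_k$ is the total weight $\sum_j\operatorname{tr}X_j$ of the candidates within $2\zeta$ of $x_k$.

For each good $\mu$, assign $u_\mu u_\mu^{\rm T}$ to one candidate within $C_1\theta$ of $u_\mu$. This is feasible, because the $u_\mu$ are nearly orthogonal. The optimum is thus at least $P-n_1$.

For an irregular candidate, the first constraint gives

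$$
\|\Pi X_j^{1/2}\|\ge\|\Pi x_j\|\,\|X_j^{1/2}x_j\|-\|(I-x_jx_j^{\rm T})X_j^{1/2}\|\ge C_1\theta\sqrt{\operatorname{tr}X_j}.
$$

Since $\sum_j\operatorname{tr}(\Pi X_j)\le L_1^2\operatorname{rank}\Pi$, the irregular candidates have total weight $n_2\le C\delta'N/\theta^4$.

The regular candidates fall into $P$ clusters of radius $\zeta$ around the $u_\mu$, each of weight at most one. All but $2(n_1+n_2)$ clusters therefore have weight at least $1/2$.

Among the candidates with $y_k\ge1/2$, select a maximal family with mutual distances above $6\zeta$. Each cluster of weight at least $1/2$ has a selected vector within $7\zeta$ of its center, and different clusters get different vectors. Match these vectors to the corresponding teacher neurons.

At most $P$ selected vectors lie within $3\zeta$ of some $u_\mu$. The others have disjoint balls of radius $2\zeta$ that contain only irregular candidates, so they number at most $2n_2$. In total, at most $4n_1+6n_2$ teacher neurons and selected vectors remain unmatched.

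For each selected $x$, round the entries of $\gamma\sqrt N x/\beta$ to the nearest of $0,\pm1$, and output the result as a row of $\eta$. A wrong entry requires an error of at least $1/2$ before rounding. A matched row thus has at most $C\zeta^2N+o(N)$ wrong entries. Hence

$$
\Delta(\eta,\xi)\le0.4\,\varepsilon+C\theta^2+C\delta'/\theta^4+o(1),
$$

which is at most $\varepsilon$ for suitable $\theta$ and $\delta'$.

All projections, eigenvector computations and semidefinite programs have polynomial size. Solving them to inverse polynomial accuracy changes only the $o(1)$ terms. ∎

## IV. Discussion

We have extended the zero-synapse model of Ref. [2] to an extensive hidden layer. For spectrally bounded teachers, a relative entropy of $o(N)$ already forces the receptive fields to agree, up to $o(N^2)$ synapses. This rigidity gives learning from a linear number of examples at every fixed temperature. Replica calculations with finitely many hidden neurons find both one-to-one and many-to-one solutions [5]. In our regime, at large $M/N$, the responsive neurons learn one to one.

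The results also give zero synapses a precise function. Under the conditions of Corollary 2, they let the student find the size of the hidden layer from the data, without a prior that favors sparsity. A student with binary synapses and extensively many surplus neurons has an extensive error at every data size.

Several questions remain open.

- The rigidity lemma uses compactness, so it gives no explicit value of $\alpha_0$ and does not locate a sharp transition.
- Our recovery guarantees allow $\varepsilon N^2$ errors, and the algorithm needs far more examples than the posterior.
- At low temperature, we have not excluded that an unrestricted student saturates its surplus neurons with large inputs instead of silencing them.
- Both proofs use the explicit energy of a single hidden layer. The hierarchical networks proposed in Ref. [2] are not covered.
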